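# Universality of Low-tubal-rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-tubal-rank model treats a third-order tensor as a matrix of tubes that multiply by circular convolution. In this paper, we characterize the worst-case complexity of completing such tensors as the tube length $k$ grows. Our reductions place a problem of size $s$ into a constant number of tubes of any prescribed length $k\ge s\,2^{O(\sqrt{\log s})}$. First, tensor least squares, the inner step of alternating minimization, is equivalent to solving general sparse linear systems. This holds already for one tube and an ideal filter, that is, for submatrices of the Fourier matrix. Second, tensor-nuclear norm minimization for one tube, which is basis pursuit from partial Fourier data, is equivalent to general linear programming. Both equivalences hold at inverse-polynomial accuracy and preserve the exponent of the running time. Third, the real solution set of any system of integer polynomial equations is isomorphic to the set of tubal-rank-one completions of a $2\times2\times k$ tensor.

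## I. Introduction

Videos, seismic surveys and sensor logs are third-order arrays with one long mode, and they are often incomplete. The low-tubal-rank model [2] writes such an array as a product of two thin tensors, with circular convolution in place of scalar multiplication. Its computational appeal is that the fast Fourier transform (FFT) splits every product into $k$ small matrix products.

There are two standard approaches to completion in this model. One minimizes the tensor-nuclear norm [3], [4]. The other, due to Liu, Aeron, Aggarwal and Wang [1], alternates between two tensor least squares problems. Their guarantees concern uniformly random samples, a setting in which optimal rates are now known for matrices [5].

Liu et al. point out that sampling destroys the splitting into frequencies. Their cost estimate for the least squares step is quadratic in $k$, and they ask whether the problem is really different from matrix completion. So how much of the Fourier advantage survives sampling? There are three reasons for optimism: 1) Toeplitz systems can be solved with nearly linearly many arithmetic operations [6]; 2) interpolating a signal with a contiguous band from arbitrary samples reduces to a Toeplitz system [7]; and 3) matrix completion is easy when the rank is one or the size is bounded.

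We show that, in the worst case, the convolution structure gives no advantage over general sparse problems.

First, interpolating a signal with a given frequency support from given samples is equivalent to solving sparse linear systems (Theorem 1). A subquadratic algorithm for the least squares step of [1] would give one for every polynomially conditioned sparse system. To our knowledge no such algorithm is known; see [8].

Secondly, the $\ell_1$ program of Candès, Romberg and Tao [9] is equivalent to linear programming (Theorem 2). A single sampling pattern serves for all linear programs of a given size.

Thirdly, tubal-rank-one completion with $2\times2$ slices expresses all polynomial systems (Theorem 3).

The almost-linear size of the reductions is essential. Any $s\times s$ matrix is a submatrix of a circulant of order $s^2$, but this says little about running times in $k$. The closest earlier results are the following.

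- Kyng and Zhang [10] introduced this kind of completeness for structured linear systems. It has been extended to simplicial Laplacians [11] and, for linear programs, to two-commodity flow [12]. Our boxes play the role of the spheres and tubes of [11]. The new difficulty is to pack them densely into a matrix that is fixed in advance.
- De Loera and Onn [13] showed that three-way tables with prescribed line sums express all linear programs. Their tables have at least quadratic volume. Tillmann [14] reduced linear programming to basis pursuit with an unrestricted matrix. The link between line sums and roots of unity is classical; see [15].
- Matrix completion of growing size is NP-hard [16] and expresses polynomial systems [17] at rank three.

Our results concern worst-case sampling patterns. They are equivalences between problems, not unconditional lower bounds, and they do not conflict with guarantees for random samples.

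Section II fixes notation, and Section III describes the reduction. Section IV states the results, Section V gives applications, and Section VI concludes. Detailed proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Low-tubal-rank Tensor Model

A *tube* is a real function on $\mathbb Z_k$, also viewed as a periodic function on $\mathbb Z$. A tensor $\mathcal T\in\mathbb R^{m\times n\times k}$ is an $m\times n$ matrix of tubes. The t-product $*$ is matrix multiplication with circular convolution of the entries. The transpose $\mathcal Y^\dagger$ transposes the matrix and reverses each tube.

The discrete Fourier transform (DFT) along the tubes gives $k$ complex matrices, the slices of $\widetilde{\mathcal T}$. The *tubal-rank* is the largest of their ranks. We write $\mathcal P_\Omega$ for restriction to the observed set $\Omega$.

Put $e_\theta(t)=e^{2\pi i\theta t}$. If $y=\sum_{\omega\in\mathbb Z_k}f(\omega)e_{\omega/k}$, we call $f$ the *spectrum* of $y$. The tensor-nuclear norm of a single tube, normalized as in [4], is
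$$\|y\|_*=\sum_\omega|f(\omega)|\ \ge\ \|y\|_\infty .$$
Changing one entry of $y$ by $\epsilon$ changes $\|y\|_*$ by at most $|\epsilon|$. Logarithms are to base two.

### B. Circulant Algebra on a Grid

Let $k_0=p_1\cdots p_D$ be a product of distinct primes, and identify $\mathbb Z_{k_0}$ with the grid $\prod_j\mathbb Z_{p_j}$. A *line* along axis $j$ is a set on which only coordinate $j$ varies. A function is *balanced* if its sum over every line is zero.

A character $e_{\omega/k_0}$ is constant on the lines along axis $j$ if $p_j\mid\omega$, and sums to zero on them otherwise. This gives two facts.

- A tube is balanced if and only if its spectrum is supported on the units of $\mathbb Z_{k_0}$.
- A spectrum is balanced if and only if its tube vanishes on the non-units.

More precisely, the line sums of a spectrum are
$$\sum_{l=0}^{p_j-1}f(\omega+lk_0/p_j)=\frac{p_j}{k_0}\sum_{t:\,p_j\mid t}y(t)\,e_{-\omega/k_0}(t).\tag{1}$$

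A *box* is a set $\prod_j\{a_j,a_j'\}$ with $a_j\ne a_j'$. The pairs are its *sides*, and its $2^D$ points are its *corners*. Its *signed indicator* $\bigotimes_j(\delta_{a_j}-\delta_{a_j'})$ is balanced.

## III. Problem Statement and Proposed Reduction

### A. Problem Statement

Each problem has a fixed constant $c\ge1$. In the first two, $A$ and $b$ have integer entries of modulus at most $s^c$. The size $s$ bounds the total number of rows, columns and nonzero entries of $A$.

- **SLS (sparse linear system).** Given a square $A$ with $\|A^{-1}\|\le s^c$, find $A^{-1}b$ to within $s^{-c}$.
- **LP (linear program).** Given that $Ax=b$ has a solution with $\|x\|_\infty\le1$, find $x$ with $\|x\|_\infty\le1$ and $\|Ax-b\|_\infty\le s^{-c}$.

Slack variables and binary search bring any linear program with polynomially bounded data and feasible region to the second form.

In the two tensor problems the size is $k$. Input numbers have modulus at most $k^c$ and $\lceil c\log k\rceil$ bits after the binary point.

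- **TLS (tensor least squares).** Fix $m,n,r$. The input is $\Omega$, $\mathcal P_\Omega(\mathcal T)$, and the Fourier slices of $\mathcal X\in\mathbb R^{m\times r\times k}$. Find, to within $k^{-c}$, the minimum-norm solution of
$$\min_{\mathcal Y\in\mathbb R^{n\times r\times k}}\|\mathcal P_\Omega(\mathcal T-\mathcal X*\mathcal Y^\dagger)\|_F .$$
The nonzero singular values of $\mathcal Y\mapsto\mathcal P_\Omega(\mathcal X*\mathcal Y^\dagger)$ are promised to be at least $k^{-c}$.
- **TNN (tensor-nuclear norm, one tube).** Minimize $\|y\|_*$ subject to given values on $\Omega\subset\mathbb Z_k$. An error of $k^{-c}$ is allowed in the objective and in each constraint.

An *almost-linear reduction* is a deterministic algorithm that, on inputs of size $s$, takes time $s^{1+o(1)}$ and makes $O(\log s)$ calls on instances of size $s^{1+o(1)}$. The constant $c$ of these instances depends only on that of the input.

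### B. The Reduction

> **Algorithm 1: Tubal-Embed$(A,b,k)$**
>
> 1. **Layout.** Replace $A$ by an equivalent matrix $B$ whose rows and columns interact locally on a binary cube.
> 2. **Boxes.** Represent the columns of $B$ by boxes in a grid $\mathbb Z_{k_0}$, and its rows by corners of those boxes.
> 3. Form an instance of length $k_0$. The grid is the time domain for SLS and the frequency domain for LP.
> 4. **Resample.** Transfer the instance to length $k$.

The idea is that balance forces each box to carry a single number. Boxes that meet at a corner add their numbers there, so prescribing the value at that corner imposes one linear equation.

### C. Key Routines

**1) Layout.** Let the entries of $A$ have modulus at most $H$. Take any $\nu\ge2$ with $2^\nu\ge C_0\,s\log(2H)$, where $C_0$ is a large absolute constant.

Compute $x\mapsto Ax$ by a circuit whose gates are signed sums of at most two distinct earlier values. Multiply by each entry using its binary expansion, doubling a value $g$ through $g'=g$ and $g''=g+g'$. Insert copies so that each value is used at most twice, counting use as an output. There are $O(s\log 2H)$ gates, and at most $H$ directed paths join any two values.

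Let $B_0$ have a column, called a *variable*, for each input and each gate. It has one row for each gate, expressing the gate minus its defining sum, and one row selecting each output. Stack $B_0$ on $-B_0$.

Put $\ell=2\nu-1$. For each nonzero entry of the stacked matrix, say $a=\pm1$ in row $\rho$ and column $v$, add columns $w_1,\dots,w_\ell$, called *wires*. Add also the rows
$$\rho_0:\ az_v-w_1,\qquad\qquad \rho_i:\ w_i-w_{i+1}\quad(1\le i<\ell),$$
and replace the term $az_v$ in row $\rho_\ell:=\rho$ by $w_\ell$. We call $\rho_0$ the *initial row* of this chain. The resulting matrix is $B$.

Let $R^+$ and $R^-$ be the two copies of the output rows, and let $R^0$ be all other rows. Put $\beta=(b,-b,0)$ on $(R^+,R^-,R^0)$. For a vector $z$ indexed by the columns, let $x(z)$ be its part on the inputs.

**Lemma 1.** *There are an integer matrix $E$ with $x(Ex)=x$ and a number $K=(sH\nu)^{O(1)}$ such that:*

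*(a) The entries of $B$ are $0,\pm1$. Each row has at most three nonzero entries. Each column has at most six, and sums to zero.*

*(b) $BEx=(Ax,-Ax,0)$ and $\|Ex\|_\infty\le K\|x\|_\infty$.*

*(c) For all $z$ and $b$,*
$$\|z-Ex(z)\|_\infty\le K\|(Bz)_{R^0}\|_\infty,\qquad \|Ax(z)-b\|_\infty\le(3K+1)\|Bz-\beta\|_\infty .$$

*(d) Rows and columns can be given addresses $h(\cdot)\in\{0,1\}^\nu$ so that each address is used $O(\nu)$ times, and $h(\rho)$ and $h(e)$ differ in at most one bit whenever $B_{\rho e}\ne0$. An initial row has the address of its variable, and $w_i$ has the address of $\rho_i$. The rows of $R^+$ may be given any distinct addresses. The construction takes time $2^\nu\nu^{O(1)}$.*

**2) Boxes.** Let $d\ge16$ be the least even integer with $d^2\ge\nu$, and put $D=d+3$. Pad each address to $d$ *blocks* of $d$ bits.

We first build boxes from formal *symbols*. Each variable $v$ has two symbols $v^0,v^1$, and each non-initial row is itself a symbol. Symbols inherit addresses. Each row $\rho$ gets a word $u_\rho$ of $D$ symbols, called its *port*.

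- The box of a variable $v$ has side $(v^0,v^1)$ on every axis.
- The at most six initial rows of $v$ get disjoint sets of axes, of size two if $a=1$ and of size three if $a=-1$. The port of such a row is $v^1$ on its set and $v^0$ elsewhere.
- Any other row has port $u_\rho=(\rho,\dots,\rho)$.
- The box of a wire $w_i$ has opposite corners $u_{\rho_i}$ and $u_{\rho_{i-1}}$, in this order.

Since $D$ is odd, the signed indicator of column $e$ takes the value $B_{\rho e}$ at the port of each of its rows.

Next we turn symbols into coordinates, using two greedy colorings.

- A *label* distinguishes any two symbols that occur in one box, or in two boxes with a common symbol. A box has at most three symbols and a symbol lies in at most seven boxes, so a constant number $c_0$ of labels suffices.
- A *color* distinguishes any two symbols whose addresses differ in at most six blocks. By Lemma 1(d), $O(\nu)(d2^d)^6=2^{O(d)}$ colors suffice.

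On axis $j\le d$, replace a symbol by the pair consisting of the $j$-th block of its address and its label, encoded in $\{1,\dots,c_02^d\}$. On the last three axes, replace it by its color, a positive integer.

Let $p_1,\dots,p_d$ be the first $d$ primes above $2c_02^d$. Let the last three primes be the first ones exceeding $p_d$, $4^d$ and twice the bound on the number of colors. All coordinates in use on axis $j$ then lie in $\{1,\dots,(p_j-1)/2\}$. By Chebyshev's estimate $p_d=O(2^d)$, so
$$2^\nu\le k_0=\prod_jp_j\le2^{d^2+O(d)}=2^{\nu+O(\sqrt\nu)}.\tag{2}$$
The construction takes time $2^{\nu+O(\sqrt\nu)}$, and $k_0$ depends only on $\nu$.

Let $Q_e$ be the signed indicator of the box of column $e$, and put $Qz=\sum_ez_eQ_e$. Let $\Gamma$ be the set of all corners. Let $S\subset\Gamma$ be the set of *private* corners, meaning those that are not ports.

**Lemma 2.**

*(a) $Qz$ is balanced and vanishes off $\Gamma$. It equals $(Bz)_\rho$ at $u_\rho$, and equals $Q_e(t)z_e$ at each private corner $t$ of box $e$. Each line contains at most four points of $\Gamma$.*

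*(b) Suppose all line sums of $y$ have modulus at most $\eta$, and $\sum_{t\notin\Gamma}|y(t)|\le\eta$. Choose a private corner $t_e$ of each box and put $z_e=Q_e(t_e)y(t_e)$. Then $\|y-Qz\|_\infty\le8k_0\eta$.*

*(c) No line meets both $\Gamma$ and $-\Gamma$. Every point outside $\Gamma\cup-\Gamma$ lies on a line that misses this union.*

**3) Resample.** We change the length with smooth windows, as in nonuniform FFTs [18]. Let $M=\lceil\log^2k\rceil$ and assume $k\ge10Mk_0$. With $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, put
$$\gamma(u)=\operatorname{sinc}^M\!\big(u/(2M)\big),\qquad\psi(u)=\gamma(u)\operatorname{sinc}u .$$
Define a map from length $k_0$ to length $k$ and, for each integer $a$, a map back:
$$\mathrm{Up}\,y(t)=\sum_{t'\equiv t\ (k)}y(t')\,\gamma\Big(\frac{t'}{k_0}\Big),\qquad \mathrm{Down}_a\,y(t)=\sum_{t'\equiv t\ (k_0)}y(t')\,\psi\Big(\frac{t'-a}{k_0}\Big).$$
Let $\Lambda$ be the set of $\omega\in\mathbb Z_k$ for which $k_0\omega/k$ is within $1/4$ of an integer coprime to $k_0$. Note that $\Lambda=-\Lambda$.

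**Lemma 3.**

*(a) We have $|\psi|\le|\gamma|\le1$, $\gamma\ge1/2$ on $[0,1]$, and $\mathrm{Down}_a\,y(a)=y(a)$. Also*
$$\sum_{l\in\mathbb Z}(\gamma\psi)(u+l)=1,\qquad\tau:=\sum_{|t|>2Mk_0}|\gamma(t/k_0)|\le8k_0\pi^{-M}.$$

*(b) $\mathrm{Up}$ maps balanced tubes to tubes with spectrum in $\Lambda$. Each $\mathrm{Down}_a$ maps tubes with spectrum in $\Lambda$ to balanced tubes.*

*(c) $\|\mathrm{Up}\,y\|_*\le(1+\tau)\|y\|_*$ and $\|\mathrm{Down}_a\,y\|_*\le\|y\|_*$.*

## IV. Performance of the Proposed Reduction

### A. Where Tensor Completion Departs from Matrix Completion

Replacing every tube by its $k\times k$ circulant matrix turns a partial tensor into a partial matrix. In [1, Sec. IV-A] the difference between the two completion problems is attributed to the least squares step.

That step preserves the symmetry, however. Simultaneous cyclic shifts leave both the matrix objective and the Frobenius norm unchanged. The minimum-norm solution is unique, so it has circulant blocks. The symmetry can instead be broken by the rank constraint.

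Write tubes as polynomials in $\zeta$, take $k=4$, and let
$$\mathcal T=\begin{bmatrix}1+\zeta^2&1+u\zeta\\1+v\zeta&1\end{bmatrix},$$
where only $u$ and $v$ are missing. Tubal-rank one requires $u+v=0$ and $uv=1$, which has no real solution.

Now let $\Sigma$ be the cyclic shift and $\Delta=\operatorname{diag}(1,-1,1,-1)$. Since $\Sigma\Delta=-\Delta\Sigma$, we have $(I+\Delta\Sigma)(I-\Delta\Sigma)=I+\Sigma^2$. The partial matrix therefore has a real completion of rank $k$, although the tensor has none of tubal-rank one.

### B. Computational Complexity

Below, $C$ depends only on $c$, and $k$ is **any** integer with
$$k\ge s\,2^{C\sqrt{\log s}}.\tag{3}$$
In particular, $k$ may be a power of two or a prime. Each construction takes time $k^{1+o(1)}$.

**1) Tensor least squares.**

**Theorem 1.** *For all fixed $m,n,r\ge1$, TLS and SLS are equivalent under almost-linear reductions. An SLS instance of size $s$ reduces to one TLS instance of length $k$ with $m=n=r=1$, in which $\widetilde{\mathcal X}$ takes only the values $0$ and $1$ and only $o(k)$ entries are missing.*

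*Proof outline.* Hide the private corners and put $\beta$ on the ports. By Lemma 2, restoring the balanced tube amounts to solving $Bz=\beta$, and Lemma 3 changes the length. Appendix A gives the details.

**Remark 1.** The factor in [1] is orthonormal. If $\chi$ is the filter of Theorem 1, then the $2\times1\times k$ tensor with tubes $\chi$ and $\delta_0-\chi$ is orthonormal and has coherence at most two. Observing zeros in the second tube gives a problem with the same solution, which is now the unique minimizer.

**2) Tensor-nuclear norm minimization.**

**Theorem 2.** *TNN and LP are equivalent under almost-linear reductions. An LP instance of size $s$ reduces to one TNN instance of length $k$, whose sampling pattern depends only on $s$, $c$ and $k$.*

*Proof outline.* Observing the non-units fixes the line sums of the spectrum. Minimal norm forces the spectrum to be nonnegative, and zero line sums then confine it to the boxes. Appendix B gives the details.

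**Corollary 1.** *Let $\alpha\ge1$. TLS can be solved in time $k^{\alpha+o(1)}$ for every $c$ if and only if SLS can be solved in time $s^{\alpha+o(1)}$ for every $c$. The same holds for TNN and LP.*

**3) Exact completion.**

**Theorem 3.** *Let $Z$ be the real zero set of polynomials computed by a circuit of size $s$, using $+,-,\times$ and the constant $1$. One can construct a partial $2\times2\times k$ tensor, with observed entries in $\{0,\pm1\}$, such that projection onto designated entries maps its tubal-rank-one completions bijectively onto $Z$. The inverse map is polynomial with integer coefficients.*

The proof is in Appendix C.

**Corollary 2.** *For all fixed $1\le r<\min(m,n)$, deciding whether a partial integer $m\times n\times k$ tensor has a real completion of tubal-rank at most $r$ is complete for the existential theory of the reals.*

*Proof.* Real feasibility of polynomial systems is complete for this class [19]. For hardness, take the direct sum of the tensor of Theorem 3 with an identity of size $r-1$, and pad with observed zeros. For membership, the condition $\mathcal P_\Omega(\mathcal X*\mathcal Y^\dagger)=\mathcal P_\Omega(\mathcal T)$ is a polynomial system. ∎

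## V. Applications

### A. Toeplitz Systems with Missing Data

Let $P$ be the projection onto the band $\Lambda$, and let $\Omega$ be the pattern of Theorem 1. Appendix A shows that $\|\mathcal P_\Omega y\|\ge\sigma\|y\|$ on the range of $P$, with $\sigma=k^{-O(1)}$. Hence $\|\mathcal P_{\Omega^c}P\|^2\le1-\sigma^2$, and the principal submatrix $(I-P)_{\Omega^c\Omega^c}$ has least eigenvalue at least $\sigma^2$. The missing entries solve
$$(I-P)_{\Omega^c\Omega^c}\,y_{\Omega^c}=P_{\Omega^c\Omega}\,y_\Omega .$$
So systems in principal submatrices of positive semidefinite Toeplitz matrices are as hard as SLS. These matrices are the covariances of stationary time series with missing observations.

### B. Erasure Decoding

With zero error, the proofs of Lemmas 1 and 2(a,b) use only additions and subtractions. Over any fixed prime field, the balanced tubes form a cyclic code. Step 1 of Appendix A therefore reduces every nonsingular sparse system over that field to erasure decoding of this code, at length $s^{1+o(1)}$.

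## VI. Conclusions

Circular convolution and subsampling together express sparse linear systems, linear programs and polynomial systems, with almost no increase in size. Unless the general solvers improve as well, a polynomially faster tensor algorithm must use more than the t-product, such as random samples or good conditioning. It remains open whether the factor $2^{O(\sqrt{\log s})}$ can be made polylogarithmic in Theorems 1 and 2.

## Appendix

Appendices A–C derive the theorems from the three lemmas, which are proved in Appendices D–F. We may assume that $s$ is large.

In Appendices A and B we take $H=s^c$ and the least admissible $\nu$. Then (2) and (3) give $k\ge10Mk_0$ when $C$ is large. We write $\mathrm{poly}$ for a quantity bounded by $k^{O(1)}$, with exponent depending only on the constant $c$ of the input. By Lemma 3(a), $\tau$ is eventually smaller than every inverse power of $k$. Elements of $\mathbb Z_k$ are represented in $[-k/2,k/2)$.

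### A. Proof of Theorem 1

*Step 1: length $k_0$.* Put $y^\star=QEA^{-1}b$. This tube is balanced, and $\|y^\star\|_\infty\le\mathrm{poly}$. Off $S$ it is known, since it equals $\beta_\rho$ at each port and vanishes off $\Gamma$. Each coordinate of $A^{-1}b$ appears, with a known sign, at a private corner.

We claim that every balanced $y$ satisfies
$$\|y\|_\infty\le\mathrm{poly}\cdot\max_{t\notin S}|y(t)|.\tag{4}$$
Let $\eta$ be this maximum. Lemma 2(b), applied with $k_0\eta$, gives $z$ with $\|y-Qz\|_\infty\le8k_0^2\eta$. Evaluating at the ports gives $\|Bz\|_\infty\le9k_0^2\eta$.

By Lemma 1(c) with $b=0$, both $Ax(z)$ and $z-Ex(z)$ are at most $\mathrm{poly}\cdot\eta$. The bound on $\|A^{-1}\|$ then bounds $x(z)$, hence $z$, hence $y$. This proves (4).

*Step 2: length $k$.* Let $\widetilde{\mathcal X}$ be the indicator of $\Lambda$, write $y=\mathcal Y^\dagger$, and put
$$\Omega^c=\{t:\ |t|\le2Mk_0,\ \ t\bmod k_0\in S\}.$$
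By Lemma 2(a), $|S|\le4k_0/p_D$. Hence $|\Omega^c|\le(4M+1)|S|\le2k/p_D=o(k)$.

Let $y$ have spectrum in $\Lambda$, and let $a\in\Omega^c$. For $t\notin S$, the sum defining $\mathrm{Down}_a\,y(t)$ has at most $4M+1$ terms with $|t'-a|\le2Mk_0$. These satisfy $|t'|<k/2$, so they lie in $\Omega$. The other terms total at most $\tau\|y\|_\infty$. Since $\mathrm{Down}_a\,y$ is balanced, (4) gives
$$|y(a)|=|\mathrm{Down}_a\,y(a)|\le\mathrm{poly}\cdot\big((4M+1)\|\mathcal P_\Omega y\|_\infty+\tau\|y\|_\infty\big).$$
Maximizing over $a$ and absorbing the last term, we obtain $\|y\|\le\mathrm{poly}\cdot\|\mathcal P_\Omega y\|$. So the nonzero singular values of the TLS operator are at least $\sigma=1/\mathrm{poly}$.

*Step 3: the data.* At $t\in\Omega$, prescribe $y^\star(t)\gamma(t/k_0)$ if $t\bmod k_0\notin S$, and zero otherwise. Round these numbers to accuracy $\delta$. They are computable from $b$.

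The tube $\mathrm{Up}\,y^\star$ has spectrum in $\Lambda$, and it matches each datum to within $\delta+\tau\|y^\star\|_\infty$. The minimum-norm least squares solution is therefore within $\sqrt k\,(\delta+\tau\|y^\star\|_\infty)/\sigma$ of it.

For $0\le t<k_0$, the value $\mathrm{Up}\,y^\star(t)$ is within $\tau\|y^\star\|_\infty$ of $y^\star(t)\gamma(t/k_0)$, and $\gamma(t/k_0)\ge1/2$. Take $\delta$ and the solver's accuracy to be small inverse powers of $k$. Dividing by $\gamma$ then recovers $A^{-1}b$ to within $s^{-c}$. Larger $m,n,r$ are handled by padding with zeros.

*Step 4: the converse reduction.* Let $L$ be the operator of a TLS instance and $g$ its data. Then
$$\|(L^TL+\lambda I)^{-1}L^Tg-L^+g\|\le\lambda k^{3c}\|g\|,$$
so it suffices to solve the regularized system with $\lambda=1/\mathrm{poly}$.

Bluestein's algorithm [20], with unitary butterflies, factors the DFT of any length. Treating complex numbers as real pairs, we get $L^TL=F_J\cdots F_1$ with $J=O(\log k)$. Each factor has $O(k)$ nonzero entries. All but $O(1)$ factors have norm at most one, and the rest have norm at most $\mathrm{poly}$.

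Consider the square system
$$z_j-F_jz_{j-1}=0\quad(1\le j\le J),\qquad z_J+\lambda z_0=L^Tg .$$
It has size $O(k\log k)$, and $z_0$ is the regularized solution. Eliminating $z_1,\dots,z_J$ shows that its inverse has norm at most $\mathrm{poly}/\lambda$. Rounding to $O(\log k)$ bits therefore changes the solution by as small an inverse power of $k$ as we wish. Clearing denominators gives an SLS instance. ∎

### B. Proof of Theorem 2

*Step 1: length $k_0$.* Put $U_e=1$ for the inputs and $U_e=K$ for all other columns. Let $f_0$ equal $U_e$ on the private corners of box $e$, equal $-\beta_\rho$ at $u_\rho$, and vanish off $\Gamma$. Let $T$ be the real tube with spectrum $f_0(\omega)+f_0(-\omega)$.

Let $x$ be feasible for the LP. The function $f_0+QEx$ is nonnegative on the private corners and zero elsewhere. Symmetrize it in the same way, and let $y^\star$ be the resulting tube. Since $QEx$ is balanced, $y^\star=T$ on the non-units. Since its spectrum is nonnegative,
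$$\|y^\star\|_*=y^\star(0)=T(0)\le\mathrm{poly}.$$

*Step 2: decoding.* Suppose a real tube $y$ of length $k_0$ satisfies
$$|y-T|\le\eta\ \text{ on the non-units},\qquad\|y\|_*\le T(0)+\eta.\tag{5}$$
Let $f$ be the real part of its spectrum. Then $\sum f=y(0)\ge T(0)-\eta$ and $\sum|f|\le T(0)+\eta$. So the negative part of $f$ has total mass at most $\eta$.

By (1), every line sum of $f(\omega)-f_0(\omega)-f_0(-\omega)$ has modulus at most $\eta$. Each point outside $\Gamma\cup-\Gamma$ lies on a line that misses this union, so $|f|\le2\eta$ there. No line meets both $\Gamma$ and $-\Gamma$. Hence $(f-f_0)1_\Gamma$ has line sums of modulus at most $3k_0\eta$.

Lemma 2(b) now gives $z$ with $|f-f_0-Qz|\le24k_0^2\eta$ on $\Gamma$. Put $\eta'=25k_0^2\eta$. Then $f_0+Qz\ge-\eta'$ on $\Gamma$. Every box has private corners of both signs, so
$$|z_e|\le U_e+\eta',\qquad(Bz-\beta)_\rho\ge-\eta' .$$
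The entries of $Bz-\beta$ sum to zero by Lemma 1(a), and there are at most $k_0$ of them. Thus $\|Bz-\beta\|_\infty\le k_0\eta'$. By Lemma 1(c), clipping $x(z)$ to $[-1,1]$ solves the LP with error at most $\mathrm{poly}\cdot\eta$.

*Step 3: length $k$.* Let $\Omega=\{t:\gcd(t,k_0)>1\}$, with data $T(t)\gamma(t/k_0)$ rounded to accuracy $\delta$. The tube $\mathrm{Up}\,y^\star$ matches each datum to within $\delta+\tau T(0)$, and it has norm at most $(1+\tau)T(0)$. Correcting its observed entries shows that the optimum is at most $T(0)+\mathrm{poly}\cdot(\delta+\tau)$.

Let $y'$ solve this instance to accuracy $\delta$, and put $y=\mathrm{Down}_0\,y'$. Then $\|y\|_*\le\|y'\|_*$ and $\|y'\|_\infty\le\mathrm{poly}$.

If $t$ is a non-unit, all terms with $|t'|\le2Mk_0$ in the sum for $y(t)$ are observed. Therefore $y(t)$ is within $\mathrm{poly}\cdot(\delta+\tau)$ of
$$T(t)\sum_{l\in\mathbb Z}(\gamma\psi)(t/k_0+l)=T(t).$$
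So (5) holds with $\eta=\mathrm{poly}\cdot(\delta+\tau)$, and it suffices to take $\delta$ to be a small inverse power of $k$. All quantities can be computed to this accuracy by truncated sums and FFTs.

*Step 4: the converse reduction.* Introduce variables for $y$, for the intermediate vectors of its FFT, and for bounds $u_\omega\ge|f(\omega)|$.

Ben-Tal and Nemirovski [21] give a linear system with $O(\log1/\epsilon)$ extra variables and constraints that is solvable whenever $\sqrt{a^2+b^2}\le u$, and that implies $\sqrt{a^2+b^2}\le(1+\epsilon)u$. It is a chain of plane rotations, each followed by replacing one coordinate with an upper bound on its modulus. Its extra variables can thus be taken bounded by $u$, and small violations accumulate additively.

Use this system for each $\omega$, with $\epsilon=1/\mathrm{poly}$. Add the observations and the constraint $\sum_\omega u_\omega\le\lambda$. For an optimal $y$, all variables can be taken at most $\mathrm{poly}$.

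Round the coefficients to $O(\log k)$ bits, and relax each constraint by a small inverse power of $k$ that covers the rounding. After adding slack variables and rescaling, we have an LP instance of size $O(k\log k)$. It is feasible whenever $\lambda$ is at least the optimum. Any sufficiently accurate solution fits the data to within $k^{-c}$ and has norm at most $\lambda+k^{-c}/2$.

Outputs can be checked, and a call can be cut off at its time bound. Binary search on $\lambda$ therefore finishes the reduction. ∎

### C. Proof of Theorem 3

*Step 1: separating the products.* Let $x$ list the values of all inputs and gates. The conditions defining $Z$ consist of linear equations $A'x=b'$, with $|A'_{ij}|\le2$ and $b'_i\in\{0,1\}$, together with at most $s$ equations $x_{o_i}=x_{f_i}x_{g_i}$.

Behrend's construction [22] gives, in time $s^{1+o(1)}$, integers $\alpha_1,\dots,\alpha_s\in[0,N)$ with $N=s\,2^{O(\sqrt{\log s})}$, such that $\alpha_i+\alpha_j=2\alpha_l$ forces $i=j=l$. Using such sets to isolate products is an idea from fast matrix multiplication [23].

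Let $A$ consist of $A'$ and, for each product $i$, three rows selecting $x_{f_i}$, $x_{g_i}$ and $x_{o_i}$. Apply Lemma 1 with $2^\nu$ a sufficiently large $O(N)$, reading addresses as integers. Give these three rows of $R^+$ the addresses
$$N+\alpha_i,\qquad2N+\alpha_i,\qquad3N+2\alpha_i .\tag{6}$$
Give the rows of $A'$ distinct addresses that are at least $5N$.

*Step 2: the linear part as a convolution.* Give each row an index $\iota(\rho)<I=O(\nu)$ that distinguishes rows with the same address. Use the index $0$ for the rows of $R^+$ and for no others.

The *type* of a column $e$ consists of its serial number among the columns at its address, together with the list of triples $(h(\rho)-h(e),\iota(\rho),B_{\rho e})$ over its nonzero entries. By Lemma 1(a,d) there are $J=\nu^{O(1)}$ types. Number them $\theta(e)\in\{0,\dots,J-1\}$.

Put $W=2^{\nu+1}$ and $t_0=2^\nu+WI(J-1)$, and define the positions
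$$t_\rho=t_0+h(\rho)+W\iota(\rho),\qquad t'_e=h(e)+WI\big(J-1-\theta(e)\big).$$
Both maps are injective, and
$$t_\rho-t'_e=\big(2^\nu+h(\rho)-h(e)\big)+W\big(\iota(\rho)+I\theta(e)\big).$$
The first bracket lies in $(0,W)$. So this difference determines $h(\rho)-h(e)$, $\iota(\rho)$ and $\theta(e)$, and hence determines $B_{\rho e}$.

There is therefore a polynomial $F(\zeta)$, with coefficients $0,\pm1$ and degree $2^\nu\nu^{O(1)}$, whose coefficient at $t_\rho-t'_e$ is $B_{\rho e}$ for all $\rho$ and $e$. For $Y=\sum_ez_e\zeta^{t'_e}$, the coefficient of $FY$ at $t_\rho$ is $(Bz)_\rho$.

*Step 3: the products.* Put
$$U=1+\sum_iu_i\zeta^{N+\alpha_i},\qquad V=1+\sum_iv_i\zeta^{2N+\alpha_i}.$$
The product $UV$ has degree less than $5N$. Its coefficients at the three positions (6) are $u_i$, $v_i$ and $u_iv_i$.

Let $G=FY-\zeta^{t_0}UV$. Require its coefficient at $t_\rho$ to equal $b'_\rho$ on the rows of $A'$, and to vanish on the other rows of $R^+\cup R^0$. By Lemma 1(b,c), these requirements say exactly that
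$$z=Ex,\quad A'x=b',\quad u_i=x_{f_i},\quad v_i=x_{g_i},\quad x_{o_i}=u_iv_i .\tag{7}$$

*Step 4: one convolution.* Choose $N_1=2^\nu\nu^{O(1)}$ greater than twice the degree of each of $F$, $Y$, $\zeta^{t_0}U$ and $V$. By (3) we may assume $k\ge3N_1$. Put
$$\mathcal T_{12}=F+\zeta^{N_1+t_0}U,\qquad\mathcal T_{21}=\zeta^{N_1}Y-V,\qquad\mathcal T_{22}=1 .$$
In these three tubes, observe every entry except those holding $u_i$, $-v_i$ and $z_e$.

Since $\mathcal T_{22}=1$, the tensor has tubal-rank one if and only if
$$\mathcal T_{11}=\mathcal T_{12}\mathcal T_{21}=-FV+\zeta^{N_1}G+\zeta^{2N_1+t_0}UY .$$
The three terms occupy disjoint ranges of exponents, all below $k$. In $\mathcal T_{11}$, observe only the positions $N_1+t_\rho$ for $\rho\in R^+\cup R^0$, with the values required in Step 3.

Completions then correspond bijectively to solutions of (7), and these correspond bijectively to points of $Z$. The inputs of the circuit are entries of $\mathcal T_{21}$, and every entry is an integer polynomial in them. ∎

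### D. Layout: Proof of Lemma 1

Part (a) holds by construction. Let $Ex$ evaluate the circuit and set each wire equal to the term $az_v$ that it carries. This gives (b).

For (c), put $\eta=\|(Bz)_{R^0}\|_\infty$. The chain rows give $|w_i-az_v|\le\ell\eta$, so each gate equation holds to within $(3\ell+1)\eta$. The error in a value is the sum, over all gates, of these residuals times signed path counts of modulus at most $H$. This proves the first inequality. The second follows from
$$Ax(z)-b=(Bz-\beta)_{R^+}-\big(B(z-Ex(z))\big)_{R^+}.$$

For (d), give the rows of the stacked matrix distinct addresses, respecting any prescribed ones. Give its columns distinct addresses as well. Split its nonzero entries greedily into at most eight matchings, and extend each matching to a permutation of $\{0,1\}^\nu$.

By the Beneš–Waksman construction [24], every such permutation is a composition of $2\nu-1$ permutations, each of which changes at most one bit of every word. The factors can be found in time $2^\nu\nu^{O(1)}$.

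The entry $(\rho,v)$ thus receives a path $h(v)=h_0,h_1,\dots,h_\ell=h(\rho)$. Put $\rho_i$ and $w_i$ at $h_i$. For each matching and each $i$, the addresses $h_i$ are distinct. Hence each address is used $O(\nu)$ times. ∎

### E. Boxes: Proof of Lemma 2

We first prove the following dichotomy for two distinct columns.

(★) *If the columns share a row $\rho$, then on every axis their sides have exactly one common element, the coordinate of $u_\rho$. Otherwise their sides are disjoint on at least three axes.*

Suppose first that the boxes have a common symbol. Labels and colors both distinguish all their symbols, so we may argue with symbols. There are three cases.

- They are two wires at a common non-initial row. Their other ports use different symbols, so the first alternative holds.
- They are a variable and the first wire of one of its chains. On each axis they share exactly the symbol of the initial row's port.
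- They are the first wires of two chains of one variable. Their initial ports differ on at least four axes, and on these axes their sides are disjoint.

Now suppose that the boxes have no common symbol. On all but at most one of the first $d$ axes, both symbols of a box carry the corresponding block of the box's own address. If the two addresses differ in at least five blocks, the sides are therefore disjoint on at least three axes. Otherwise the addresses of their symbols differ in at most six blocks. These symbols then have distinct colors, and the sides are disjo int on the last three axes. This proves (★).

By (★), a line meeting two boxes passes through the port of a common row. Two ports of one box differ in at least four coordinates, so they never lie on a line. Consequently:

- each private corner belongs to one box, and distinct rows have distinct ports;
- a line through two private corners of one box contains no other point of $\Gamma$;
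- a line through a port meets $\Gamma$ only in that port and in one private corner of each of its at most three boxes.

These facts give (a).

For (b), let $t,t'$ be adjacent private corners of box $e$. Their line gives $|y(t)+y(t')|\le2\eta$, so $Q_ey$ changes by at most $2\eta$ between them. The $D$-cube is $D$-connected, so it stays connected when its at most six ports are removed. Hence $|y-Qz|\le2^{D+1}\eta$ on $S$.

At a port, use any line through it. Since $Qz$ is balanced, the error there is at most
$$2\eta+3\cdot2^{D+1}\eta\le2^{D+3}\eta\le8k_0\eta .$$
Off $\Gamma$ the error is at most $\eta$.

For (c), the sets $\Gamma$ and $-\Gamma$ use disjoint coordinates on every axis. So no line meets both. Moreover, of two lines through a common point, it is impossible that one meets $\Gamma$ and the other meets $-\Gamma$.

Suppose that all $D$ lines through a point $w$ meet $\Gamma\cup-\Gamma$. By symmetry we may assume that they all meet $\Gamma$. Let $e_j$ be a box meeting the line along axis $j$. Then $w_i$ belongs to the $i$-th side of $e_j$ for every $i\ne j$.

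Thus $e_1$ and $e_j$ have disjoint sides on at most two axes. By (★), they are equal or share a row. There are at most $1+6\cdot2=13<D$ such boxes, so $e_j=e_{j'}$ for some $j\ne j'$. Then $w$ is a corner of that box, and $w\in\Gamma$. ∎

### F. Resample: Proof of Lemma 3

Use the transform $\widehat g(\phi)=\int g(u)e^{-2\pi i\phi u}\,du$. Then $\widehat\gamma$ is the $M$-fold convolution of the uniform density on $[-\frac1{4M},\frac1{4M}]$. It is a probability density supported on $[-\frac14,\frac14]$.

Also $\widehat\psi=\widehat\gamma*1_{[-1/2,1/2]}$. This function is nonnegative, equals one for $|\phi|\le\frac14$, vanishes for $|\phi|\ge\frac34$, and satisfies $\sum_j\widehat\psi(\phi-j)=1$.

The transform of $\gamma\psi$ equals one at zero and vanishes at all other integers. Poisson summation gives the identity in (a). The bound on $\tau$ follows by integrating $|\gamma(u)|\le(2M/(\pi|u|))^M$. The lower bound on $\gamma$ follows from $\operatorname{sinc}v\ge1-\pi^2v^2/6$. Finally, $\psi(0)=1$ and $\psi$ vanishes at the other integers, so $\mathrm{Down}_a\,y(a)=y(a)$.

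Poisson summation also gives
$$\mathrm{Up}\,e_{j/k_0}=\frac{k_0}{k}\sum_{\omega\in\mathbb Z}\widehat\gamma\Big(\frac{k_0\omega}{k}-j\Big)e_{\omega/k},$$
$$\mathrm{Down}_a\,e_{\omega/k}=\sum_{j\in\mathbb Z}\widehat\psi\Big(j-\frac{k_0\omega}{k}\Big)\,e^{2\pi ia(\omega/k-j/k_0)}\,e_{j/k_0}.$$
The supports of $\widehat\gamma$ and $\widehat\psi$ give (b).

In the first formula the coefficients are nonnegative, and their sum is $\mathrm{Up}\,e_{j/k_0}(0)\le1+\tau$. In the second, their moduli sum to one. This gives (c). ∎
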